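\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clC}{\mathcal{C}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\clN}{\mathcal{N}}
\newcommand{\clO}{\mathcal{O}}
\newcommand{\clU}{\mathcal{U}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ones}{\mathsf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}

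\title{Limits of the Algebraic Test for Observability\\ of Analytic Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the algebraic test for observability of a hidden Markov model with a compact state space and white noise observations. Kim and Mehta identify the controllable space of the dual control system with the smallest space of functions that contains the constants and is closed under the generator and under multiplication by the observation function. We show that this formula can fail for real-analytic models with degenerate noise, even after taking closures. The first example is a one-dimensional switching diffusion with trigonometric polynomial coefficients and two absorbing states. It fails the test, and it is observable on $[0,T]$ if and only if $T\ge 2\pi$. The second is an analytic It\^o diffusion on a compact manifold with corners whose closed controllable space grows strictly with $T$ on all of $(0,\infty)$. In the other direction, the formula holds after closure for analytic switching diffusions on a torus when the observation function is analytic and the diffusion matrix of each mode is constant or positive definite. Table~\ref{tb} compares the cases.
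\end{abstract}

\section{Introduction}

This paper asks how far the Kalman rank test extends to a Markov process $X$, with generator $\clA$, that is observed through a function $h$ in Gaussian white noise.

For a finite-dimensional linear time-invariant (LTI) system, observability is decided by a rank computation and does not depend on the observation horizon $T$. For an ordinary differential equation (ODE), iterated Lie derivatives play the same role, provided the data are real-analytic; cf.~\citet{HK}.

For hidden Markov models, \citet{vH} defined observability as injectivity of the map from the prior to the law of the observations. He gave a rank test for finite state spaces and pointed out the need for verifiable criteria in general (his Remark~1.3). \citet{KM19} showed that observability is dual to controllability of a backward stochastic differential equation (BSDE). Their Theorem~2 extends the rank test to compact state spaces. It asserts that the controllable space is the smallest subspace $\clC$ that contains the constants and is closed under $g\mapsto\clA g$ and $g\mapsto hg$. The assertion also appears in the journal paper \citep[Prop.~1 of the arXiv version]{KM24}. The recent development of the theory by \citet{M26} treats finite state spaces in discrete time.

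Without analyticity the formula fails for an elementary reason, recalled in Sec.~\ref{sec:background}. The question is whether analyticity repairs it, as it does for ODEs. We show that it does not. Write $\clO_T$ for the closure of the controllable space on $[0,T]$. The contributions are the following:
\begin{enumerate}
\item[(i)] We construct a one-dimensional switching diffusion with trigonometric polynomial coefficients that is observable exactly when $T\ge2\pi$, and for which $\overline\clC$ has infinite codimension (Theorem~\ref{thm:switch}). Thus no criterion that ignores the horizon can decide observability on $[0,T]$ for such models.
\item[(ii)] We construct an analytic It\^o diffusion, on a compact manifold with corners, for which $\overline\clC\subsetneq\clO_T\subsetneq\clO_{T'}$ whenever $0<T<T'$ (Theorem~\ref{thm:ito}). Thus the formula also fails without jumps, and no finite horizon need exhaust the observable functions.
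\item[(iii)] As a complement, we prove $\overline\clC=\clO_T$ for analytic switching diffusions on a torus whose modes have additive or elliptic noise (Theorem~\ref{thm:valid}). It follows that an arbitrarily small change of one coefficient makes the first example observable on every horizon.
\end{enumerate}
The duality theorem of Kim and Mehta, and their test for finite state spaces, are not affected.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{The test space $\clC$ and the closed controllable space $\clO_T$}
\label{tb}
\begin{tabular}{p{0.46\textwidth}p{0.16\textwidth}p{0.28\textwidth}}
{\bf Model} & $\overline\clC=\clO_T$ & {\bf Dependence on $T$}\\ \hline
Finite chain, or analytic ODE with analytic $h$ & for every $T$ & none\\ \hline
Analytic switching diffusion on a torus, each mode additive or elliptic (Theorem~\ref{thm:valid}) & for every $T$ & none\\ \hline
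Switching diffusion \eqref{eq:gen} with $\rho=1$ (Theorem~\ref{thm:switch}) & for no $T$ & observable iff $T\ge2\pi$\\ \hline
It\^o diffusion \eqref{eq:sde} (Theorem~\ref{thm:ito}) & for no $T$ & $\clO_T$ strictly increasing\\ \hline
\end{tabular}
\end{table}

Several earlier results are related. Rank conditions for unbounded generators were studied by \citet{Tr}, and the underlying issue is that of quasi-analytic vectors \citep{Ch}. Degenerate Kolmogorov equations can lose spatial regularity \citep{HHJ}. Sums of squares of analytic vector fields need not be analytic hypoelliptic \citep{BG,Christ}, and our second example borrows from that literature the idea of superposing eigenfunctions of ordinary differential operators. A positive minimal control time for coupled parabolic and transport equations was found by \citet{BKL}. There, it is the time needed to travel to the support of the control. In our first example the coupling coefficients are analytic, so there is no such geometric obstruction. We know of no earlier analytic counterexample to the test.

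The paper proceeds as follows. Sec.~\ref{sec:background} recalls the deterministic argument, and Sec.~\ref{sec:model} sets up the stochastic model. The two examples are presented in Sec.~\ref{sec:main} and the positive result in Sec.~\ref{sec:valid}. Sec.~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Background: The test in deterministic systems}\label{sec:background}

\newP{Linear systems} Consider $\dot x_t=Ax_t$, $z_t=Hx_t$. The controllable space of the dual system on $[0,T]$ is
\[
\operatorname{span}\{e^{A^\top t}H^\top:0\le t\le T\}=\operatorname{span}\{(A^\top)^kH^\top:k\ge0\}.
\]
The inclusion $\supset$ follows by differentiating at $t=0$. The inclusion $\subset$ holds because an output whose derivatives all vanish at $t=0$ is identically zero.

\newP{Nonlinear systems} Let $\clA$ be a vector field on a closed manifold. The first inclusion needs only smoothness. The second holds if $\clA$ and $h$ are analytic, and can fail otherwise. For example, let $\clA$ generate the rotation of a circle, and let $h$ be smooth, nonconstant, and constant on an arc. Every function in $\clC$ is constant on that arc, but some translates of $h$ are not.

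\newP{Second-order generators} For a diffusion with analytic data, $\|\clA^kg\|_\infty$ can grow like $(2k)!$, so the Taylor series of $e^{t\clA}g$ can diverge. A divergent series may still determine the function. The results below concern whether it does.

\section{Problem Formulation}\label{sec:model}

\subsection{Model \& notation}

The state $X$ is a Feller process on a compact metric space $\bS$, with generator $\clA$ and semigroup $P_t$. The observation is scalar:
\[
Z_t=\int_0^th(X_s)\ud s+W_t ,
\]
where $h\in C(\bS)$ and $W$ is a Wiener process independent of $X$.

\newP{Notation} The observation filtration is $\clZ_t$. The law of $(X,Z)$ with prior $\mu$ is $\sP^\mu$, and $\sigma_t^\mu$ is the un-normalized (Zakai) filter. Both are extended linearly to finite signed measures $\mu$. Expectation under the reference measure, for which $Z$ is a Wiener process, is $\tilde\E$. The space of square-integrable $\clZ$-adapted processes on $[0,T]$ under this measure is $\clU$. We write $\mu(g)=\int g\ud\mu$ and $\bT=\bR/2\pi\bZ$, and $\ones$ is the constant function. Closures are taken in the uniform norm. In estimates, $C$ and $c$ are positive constants that may change from line to line.

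\subsection{Preliminaries}

The dual control system of \citet{KM19} is
\[
-\ud Y_t=\big(\clA Y_t+h\,(U_t+V_t)\big)\ud t-V_t\ud Z_t,\qquad Y_T=c\ones ,
\]
with $(U,c)\in\clU\times\bR$. By their Prop.~1, whenever this BSDE is well posed, $Y_0$ equals
\begin{equation}\label{eq:L}
\clL_T(U,c)(x):=c+\tilde\E\int_0^TU_t\,\sigma_t^{\delta_x}(h)\ud t .
\end{equation}
We use \eqref{eq:L} as the definition, so no well-posedness assumption is needed.

\begin{definition}
For $T>0$, the \emph{closed controllable space} $\clO_T$ is the closure of the range of $\clL_T$. The space of \emph{unobservable measures} is $\clN_T:=\{\mu:\sP^\mu|_{\clZ_T}=0\}$. The model is \emph{observable on $[0,T]$} if $\clN_T=\{0\}$.
\end{definition}

By the Jordan decomposition, a nonzero element of $\clN_T$ is a multiple of the difference of two distinct priors that give the same law of $Z$ on $[0,T]$.

\begin{definition}
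The \emph{test space} $\clC$ is the smallest subspace that contains $\ones$ and is closed under $g\mapsto\clA g$ and $g\mapsto hg$. The model \emph{passes the test} if $\overline\clC=C(\bS)$.
\end{definition}

In all the models below, these operations preserve a space of smooth functions in the domain of $\clA$, so $\clC$ is well defined. The next proposition is essentially known; see \citet[Prop.~3.6]{vH} and \citet{KM19}. A short proof is in Appendix~\ref{ap:prelim}.

\begin{proposition}\label{prop:prelim}
The annihilator of $\clO_T$ is $\clN_T$, and $\clO_T$ is the closed span of $\ones$ and the functions
\begin{equation}\label{eq:words}
P_{s_1}\big(hP_{s_2}(h\cdots P_{s_k}h)\big),\qquad k\ge1,\quad s_i\ge0,\quad s_1+\dots+s_k\le T .
\end{equation}
Moreover, $\overline\clC\subset\clO_T$ for every $T>0$.
\end{proposition}

Passing the test is therefore sufficient for observability. The proof of Theorem~2 in \citet{KM19} differentiates the Zakai equation, which yields this inclusion. The reverse inclusion is the one at issue.

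\section{Main result: Analytic models for which the formula fails}\label{sec:main}

\subsection{A switching diffusion with a critical horizon}

The state space is the disjoint union of a circle, an interval and two points:
\[
\bS=\bT\sqcup[0,\pi]\sqcup\{-1,+1\}.
\]
Write a function on $\bS$ as $g=(g_1,g_2,g_-,g_+)$, and regard $g_2$ as an even function on $\bT$. For $0<\rho\le1$, let
\[
J\varphi:=\big((1-\rho\cos\theta)\,\varphi'\big)' .
\]
The model is
\begin{equation}\label{eq:gen}
\begin{aligned}
(\clA g)_1&=g_1'+(g_2-g_1),\\
(\clA g)_2&=Jg_2+(1+\cos\theta)(g_+-g_2)+(1-\cos\theta)(g_--g_2),\\
(\clA g)_\pm&=0,\qquad\qquad h=(0,0,-1,+1).
\end{aligned}
\end{equation}
An angle $\theta$ rotates at unit speed for an exponential time of rate $1$. It then diffuses, with $\theta$ and $-\theta$ identified, for an exponential time of rate $2$. Finally a $\pm1$ coin with mean $\cos\theta$ is tossed. The sensor reads $0$ until the toss and displays the outcome afterwards.

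\begin{theorem}[Critical horizon]\label{thm:switch}
Consider the model \eqref{eq:gen}.
\begin{enumerate}
\item[(i)] If $0<\rho<1$, it passes the test and is observable on $[0,T]$ for every $T>0$.
\item[(ii)] If $\rho=1$, it is observable on $[0,T]$ if and only if $T\ge2\pi$. Moreover, $\overline\clC$ has infinite codimension in $\clO_T$ for every $T>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:switch}. The $n$th harmonic of the prior on the circle reaches the output at frequency $n$, with a gain proportional to
\[
\gamma_n:=\big\langle(1+in-J)^{-1}e_1,\,e_n\big\rangle,\qquad e_n(\theta):=e^{in\theta}.
\]
Here the inner product is that of $L^2(\bT,\ud\theta/2\pi)$. The key estimate, proved in Appendix~\ref{ap:gain}, is the following.

\begin{lemma}\label{lem:gain}
For $0<\rho\le1$, one has $\gamma_n\ne0$ for all $n\ge1$, and $\gamma_n=O(n^{-j})$ for every $j$. For $\rho=1$,
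\begin{equation}\label{eq:gain}
|\gamma_n|\ge\exp\big(-C\sqrt n\,\log(en)\big),\qquad n\ge1 .
\end{equation}
\end{lemma}

Exponentially small gains would force the periodic part of the output to be analytic in time. The gains in \eqref{eq:gain} are large enough for it to be a bump function.

\begin{remark}
An informal explanation of \eqref{eq:gain} is as follows. For $\rho=1$, the diffusion near $\theta=0$ resembles a geometric Brownian motion. It magnifies the scale $1/n$ to order one with a probability that is far larger than $e^{-cn}$.
\end{remark}

\subsection{An It\^o diffusion for which no horizon suffices}

Let $M$ be the quotient of $\bR\times\bT^3$ by the iterates of the map
\[
\Gamma(w,y_0,y_1,y_2)=(w+1,\;y_0,\;y_1+y_0,\;y_2+2y_1+y_0).
\]
It is a closed analytic four-manifold (an Engel nilmanifold). The vector fields $\partial_w$ and $\partial_{y_0}+w\partial_{y_1}+w^2\partial_{y_2}$ are $\Gamma$-invariant. Hence
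\[
\clG:=\partial_w^2+\partial_{y_0}+w\,\partial_{y_1}+w^2\,\partial_{y_2}
\]
generates a diffusion $\Xi$ on $M$. Denote its semigroup by $P^M_t$.

\begin{proposition}\label{prop:engel}
There is a real-analytic $f:M\to[-1,1]$ with the following property. For every $T>0$, there is a signed measure $\mu$ on $M$ with $\mu(\ones)=0$ such that $t\mapsto\mu(P_t^Mf)$ vanishes identically on $[0,T]$, but not on $[0,T']$ for any $T'>T$.
\end{proposition}

The proof is in Appendix~\ref{ap:engel}. Observing $f(\Xi_t)$ directly would also reveal the higher correlations \eqref{eq:words}. We therefore attach a continuous sensor whose output law is affine in the path $f(\Xi)$. Let
\[
\bS=M\times\Delta\times\bT,\qquad\Delta:=\{(p,q):|p|\le q\le1\}.
\]
The state is $X=(\Xi,p,q,\zeta)$, where
\begin{equation}\label{eq:sde}
\begin{aligned}
\ud p_t&=(1-q_t)f(\Xi_t)\ud t+(q_t-p_t^2)\ud B_t,\\
\ud q_t&=(1-q_t)\ud t+p_t(1-q_t)\ud B_t,\\
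\ud\zeta_t&=p_t\ud t+\ud B_t,\qquad\qquad h=\sin\zeta ,
\end{aligned}
\end{equation}
and $B$ is a Wiener process independent of $\Xi$. These equations are the filter of \citet{Wo}, in innovation form, for a chain that jumps once from $0$ to $\pm1$ at the rates $(1\pm f)/2$.

\begin{theorem}[Strict growth]\label{thm:ito}
The set $\bS$ is invariant for the diffusion \eqref{eq:sde}, and
\[
\overline\clC\subsetneq\clO_T\subsetneq\clO_{T'}\qquad\text{for all }0<T<T'.
\]
More precisely, for every $T>0$ there are two priors whose observation laws agree on $[0,T]$ and differ on $[0,T']$ for every $T'>T$.
\end{theorem}

The proof is in Appendix~\ref{ap:ito}.

\begin{remark}\label{rem:scope}
The model \eqref{eq:sde} is not observable on any horizon, because the law of $\zeta$ is affine in the initial value of $(p,q)$. Theorem~\ref{thm:ito} disproves the formula $\overline\clC=\clO_T$ for analytic It\^o diffusions. The example of an observable model that fails the test is the one in Theorem~\ref{thm:switch}.
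\end{remark}

\section{Additive and elliptic noise}\label{sec:valid}

Let $\bS=\bT^d\times I$, where $I$ is a finite set of modes, and let
\begin{equation}\label{eq:class}
(\clA g)_i=\nabla\cdot(a_i\nabla g_i)+b_i\cdot\nabla g_i+\sum_{j\ne i}q_{ij}\,(g_j-g_i).
\end{equation}
Here $a_i(x)$ is symmetric and positive semidefinite, and $q_{ij}(x)\ge0$.

\begin{theorem}[A class where the test is exact]\label{thm:valid}
Suppose $a_i$, $b_i$, $q_{ij}$ and $h$ are real-analytic, and each $a_i$ is either constant or positive definite everywhere. Then $\overline\clC=\clO_T$ for every $T>0$. In particular, the model is observable on $[0,T]$ if and only if it passes the test.
\end{theorem}

A constant $a_i$ may be singular or zero, so the class contains ODEs and diffusions with degenerate additive noise. The proof, in Appendix~\ref{ap:valid}, combines two classical tools. One is the exponentially weighted energy estimate of \citet{FT}. The other is uniqueness of asymptotic expansions in a disc tangent to the imaginary axis, due to Watson and Nevanlinna; see \citet{So}.

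\section{Conclusion and Future Directions}\label{sec:concl}

Analyticity does not suffice to carry the rank test from finite chains and ODEs to general hidden Markov models. On a torus, the test is exact for analytic models with additive or elliptic noise in each mode. A single double zero of the diffusion coefficient, in a single mode, can make it fail and create a critical horizon.

Two questions are left open. The first is whether an analytic It\^o diffusion on a compact state space, without switching, can be observable and yet fail the test (see Remark~\ref{rem:scope}). The second is which degenerate diffusion matrices, besides the constant ones, can be admitted in Theorem~\ref{thm:valid}.

\begin{thebibliography}{99}\small
\bibitem[Baouendi and Goulaouic(1972)]{BG} M.~S. Baouendi and C.~Goulaouic. Nonanalytic-hypoellipticity for some degenerate elliptic operators. \emph{Bull. Amer. Math. Soc.} 78, 1972.
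\bibitem[Beauchard et~al.(2020)]{BKL} K.~Beauchard, A.~Koenig and K.~Le Balc'h. Null-controllability of linear parabolic-transport systems. \emph{J. \'Ec. polytech. Math.} 7, 2020. arXiv:1907.09276.
\bibitem[Chernoff(1975)]{Ch} P.~R. Chernoff. Quasi-analytic vectors and quasi-analytic functions. \emph{Bull. Amer. Math. Soc.} 81, 1975.
\bibitem[Christ(1992)]{Christ} M.~Christ. Some non-analytic-hypoelliptic sums of squares of vector fields. arXiv:math/9201260, 1992.
\bibitem[Foias and Temam(1989)]{FT} C.~Foias and R.~Temam. Gevrey class regularity for the solutions of the Navier--Stokes equations. \emph{J. Funct. Anal.} 87, 1989.
\bibitem[Hairer et~al.(2015)]{HHJ} M.~Hairer, M.~Hutzenthaler and A.~Jentzen. Loss of regularity for Kolmogorov equations. \emph{Ann. Probab.} 43, 2015. arXiv:1209.6035.
\bibitem[Hermann and Krener(1977)]{HK} R.~Hermann and A.~J. Krener. Nonlinear controllability and observability. \emph{IEEE Trans. Automat. Control} 22, 1977.
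\bibitem[H\"ormander(1983)]{Ho} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem[Kim and Mehta(2019)]{KM19} J.~W. Kim and P.~G. Mehta. A dual characterization of observability for stochastic systems. arXiv:1909.12890, 2019.
\bibitem[Kim and Mehta(2024)]{KM24} J.~W. Kim and P.~G. Mehta. Duality for nonlinear filtering I: Observability. \emph{IEEE Trans. Automat. Control} 69, 2024. arXiv:2208.06586.
\bibitem[Levinson(1940)]{Le} N.~Levinson. \emph{Gap and Density Theorems}. Amer. Math. Soc., 1940.
\bibitem[Mehta(2026)]{M26} P.~G. Mehta. Duality theory for filter stability in hidden Markov models. arXiv:2610.15085, 2026.
\bibitem[Sokal(1980)]{So} A.~D. Sokal. An improvement of Watson's theorem on Borel summability. \emph{J. Math. Phys.} 21, 1980.
\bibitem[Triggiani(1976)]{Tr} R.~Triggiani. Extensions of rank conditions for controllability and observability to Banach spaces and unbounded operators. \emph{SIAM J. Control Optim.} 14, 1976.
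\bibitem[van Handel(2009)]{vH} R.~van Handel. Observability and nonlinear filtering. \emph{Probab. Theory Related Fields} 145, 2009. arXiv:0708.3412.
\bibitem[Wonham(1964)]{Wo} W.~M. Wonham. Some applications of stochastic differential equations to optimal nonlinear filtering. \emph{J. SIAM Control Ser. A} 2, 1964.
\end{thebibliography}

\appendix
\section{Proofs}

Both examples use the following standard fact. For $0<\alpha<1$ and $\varepsilon>0$, there is a smooth nonzero $\chi\ge0$, supported in $[-\varepsilon,\varepsilon]$, such that
\begin{equation}\label{eq:bump}
\Big|\int\chi(s)e^{zs}\ud s\Big|\le C\exp\big(\varepsilon|\re z|-c|z|^\alpha\big),\qquad z\in\mathbb C .
\end{equation}
To obtain it, take a bump function of Gevrey order $1/\alpha$ \citep[Sec.~1.3]{Ho} and integrate by parts repeatedly.

\subsection{Proof of Proposition~\ref{prop:prelim}}\label{ap:prelim}

Expanding the Girsanov density in iterated integrals gives
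\[
\sigma_t^\mu(h)=\sum_{k\ge0}\int_{0<t_1<\dots<t_k<t}\E^\mu\big[h(X_{t_1})\cdots h(X_{t_k})h(X_t)\big]\ud Z_{t_1}\cdots\ud Z_{t_k}.
\]
By the Markov property, the $k$th kernel is $\mu$ applied to a function of the form \eqref{eq:words}. That function is bounded by $\|h\|_\infty^{k+1}$ and is jointly continuous in the state and the times. Hence $x\mapsto\sigma^{\delta_x}(h)$ is continuous into $\clU$, the operator $\clL_T$ maps into $C(\bS)$, and
\[
\mu\big(\clL_T(U,c)\big)=c\,\mu(\ones)+\langle U,\sigma^\mu(h)\rangle_\clU .
\]
So $\mu$ annihilates $\clO_T$ if and only if $\mu(\ones)=0$ and $\sigma^\mu(h)=0$.

The density of $\sP^\mu|_{\clZ_T}$ with respect to Wiener measure is $\mu(\ones)+\int_0^T\sigma_t^\mu(h)\ud Z_t$, so this condition says that $\mu\in\clN_T$. By orthogonality of the iterated integrals, it also says that $\mu$ annihilates $\ones$ and all the functions \eqref{eq:words}. The Hahn--Banach theorem gives the description of $\clO_T$.

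That description shows that $\clO_0:=\bigcap_{T>0}\clO_T$ contains $\ones$ and is closed under multiplication by $h$. If $g\in\clO_0$ is in the domain of $\clA$, then $(P_sg-g)/s\in\clO_T$ for $0<s<T$, and so $\clA g\in\clO_0$. Hence $\clC\subset\clO_0$. \qed

\subsection{Proof of Lemma~\ref{lem:gain}}\label{ap:gain}

\newP{Step 1 (A recurrence)} Since
\[
2(1-\rho\cos\theta)=2(1-\rho)+\rho\sin^2\theta+\rho(1-\cos\theta)^2,
\]
the operator $J$ is the generator of an It\^o equation on $\bT$ with smooth coefficients. Its semigroup $Q_t$ preserves $C^\infty(\bT)$, so the trigonometric polynomials form a core for $J$ in $C(\bT)$. Direct calculation gives
\begin{equation}\label{eq:jacobi}
Je_k=-k^2e_k+\beta_ke_{k+1}+\beta_{k-1}e_{k-1},\qquad\beta_k:=\rho\,k(k+1)/2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the frequencies $k\le0$. Because $\beta_0=0$, it commutes with $J$ on trigonometric polynomials. By the core property, every $g$ in the domain of $J$ satisfies
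\[
\langle Jg,e_k\rangle=\langle g,Je_k\rangle,\qquad\langle Jg,g\rangle\le0,\qquad\langle\Pi Jg,\Pi g\rangle\le0 .
\]

Fix $\lambda$ with $\re\lambda=1$. Put $r=(\lambda-J)^{-1}e_1$ and $c_k=\langle r,e_k\rangle$. Then $0=\re\langle\Pi(\lambda-J)r,\Pi r\rangle\ge\|\Pi r\|^2$, so
\begin{equation}\label{eq:hardy}
c_k=0\qquad(k\le0).
\end{equation}
For $k\ge1$ we have $(\lambda+k^2)c_k-\beta_kc_{k+1}-\beta_{k-1}c_{k-1}=\delta_{k1}$. Set $d_k:=kc_k$ for $k\ge1$, and $d_0:=2/\rho$. The recurrence becomes
\begin{equation}\label{eq:rec}
\rho\,(d_{k-1}+d_{k+1})=2(1+\lambda/k^2)\,d_k,\qquad k\ge1 .
\end{equation}

\newP{Step 2 (Nonvanishing)} Fix $n\ge1$ and let $r_n=r-\sum_{k=1}^nc_ke_k$. By the recurrence,
\[
(\lambda-J)r_n=\beta_n(c_ne_{n+1}-c_{n+1}e_n).
\]
Pairing with $r_n$ and taking real parts gives $|c_{n+1}|^2\le\|r_n\|^2\le\beta_n|c_n||c_{n+1}|$. Therefore
\begin{equation}\label{eq:next}
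|c_{n+1}|\le\beta_n|c_n| .
\end{equation}
If $c_n=0$, then $c_{n+1}=0$, and running \eqref{eq:rec} backwards gives $d_0=0$. This is false. From now on take $\lambda=1+in$, so that $\gamma_n=c_n\neq0$.

\newP{Step 3 (Upper bound)} Iterating the resolvent equation,
\[
r=\sum_{l<j}\lambda^{-l-1}J^le_1+\lambda^{-j}(\lambda-J)^{-1}J^je_1 .
\]
The sum is a trigonometric polynomial of degree at most $j$, and the resolvent has norm at most one. Hence $|\gamma_n|\le n^{-j}\|J^je_1\|_\infty$ for $n>j$.

\newP{Step 4 (Lower bound)} Let $\rho=1$. Put $s=\sqrt{2|\lambda|}\ge1$ and
\[
m_k:=\max\big\{|d_k|,\ (k/s)\,|d_k-d_{k+1}|\big\}.
\]
By \eqref{eq:rec}, $d_{k-1}-d_k=(d_k-d_{k+1})+2\lambda d_k/k^2$. Thus $|d_{k-1}-d_k|\le(s/k+s^2/k^2)\,m_k$, and it follows that
\[
m_{k-1}\le(1+s/k)^2m_k\le e^{2s/k}m_k .
\]
Multiplying these inequalities gives $2=m_0\le(en)^{2s}m_n$. By \eqref{eq:next},
\[
m_n\le n\big(|d_n|+|d_{n+1}|\big)\le3n^4|\gamma_n| .
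\]
Since $s\le2\sqrt n$, this proves \eqref{eq:gain}. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}\label{ap:switch}

\newP{Step 1 (Unobservable measures)} The states $\pm1$ are absorbing and $h=0$ elsewhere. Hence $h(X_{t_1})\cdots h(X_{t_k})=h(X_{t_1})^k$ for $t_1\le\dots\le t_k$. Since $h^3=h$, Proposition~\ref{prop:prelim} shows that $\clO_T$ is the closed span of $\ones$, $P_th$ and $P_t(h^2)$ for $0\le t\le T$. Also,
\[
\clA h=(0,2\cos\theta,0,0),\qquad\clA(h^2)=(0,2,0,0).
\]
For a signed measure $\mu$, let $\mu_1$ and $\mu_2$ be its restrictions to the circle and the interval. Let $\nu_t$ be the restriction of $\mu P_t$ to the interval. Differentiating in $t$, we find that $\mu\in\clN_T$ if and only if
\begin{equation}\label{eq:null}
\mu(\ones)=\mu(\{-1\})=\mu(\{+1\})=0,\qquad\nu_t(\ones)=\nu_t(\cos)=0\quad(0\le t\le T).
\end{equation}

\newP{Step 2 (A formula for $\nu_t$)} Let $\tau_s\varphi(\theta)=\varphi(\theta+s)$. The semigroup $Q_t$ preserves even functions. Conditioning on the time of the jump from the circle gives, for even continuous $\varphi$,
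\[
\nu_t(\varphi)=e^{-2t}\mu_2(Q_t\varphi)+\int_0^te^{-(t-s)}e^{-2s}\,\mu_1(\tau_{t-s}Q_s\varphi)\ud s .
\]
Define a contraction $K$, and a signed measure $\eta$ on $[0,\pi]$, by
\[
K\varphi:=\int_0^\infty e^{-s}\,\tau_{-s}Q_s\varphi\ud s,\qquad\eta(\varphi):=\mu_2(\varphi)-\mu_1(K\varphi).
\]
Writing $\int_0^t=\int_0^\infty-\int_t^\infty$, we obtain
\begin{equation}\label{eq:split}
e^t\nu_t(\varphi)=\mu_1(\tau_tK\varphi)+e^{-t}\eta(Q_t\varphi).
\end{equation}

Let $k:=K\cos$, a real function. By \eqref{eq:hardy} and its mirror image for $e_{-1}$, the Fourier coefficients of $k$ are $\hat k(0)=0$ and $\hat k(n)=\overline{\hat k(-n)}=\gamma_n/2$ for $n\ge1$. By Lemma~\ref{lem:gain}, the function
\begin{equation}\label{eq:v}
v(t):=\mu_1(\tau_tk)=\sum_{n\ne0}\hat k(n)\,\mu_1(e_n)\,e^{int}
\end{equation}
is smooth and $2\pi$-periodic on $\bR$.

\newP{Step 3 (Observability for $T\ge2\pi$ and $0<\rho\le1$)} Let $\mu\in\clN_{2\pi}$. With $\varphi=\ones$, \eqref{eq:split} gives $\mu_1(\ones)+e^{-t}\eta(\ones)=0$ on an interval. Hence $\mu_1(\ones)=\eta(\ones)=0$. With $\varphi=\cos$, it gives
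\[
e^{-t}\eta(Q_t\cos)=-v(t),\qquad0\le t\le2\pi .
\]
All derivatives of $v$ agree at $0$ and $2\pi$. Therefore
\[
\eta\big((I-e^{-2\pi}Q_{2\pi})\varphi\big)=0
\]
for $\varphi=(J-1)^j\cos$, $j\ge0$. The same identity holds for $\varphi=\ones$. Since $\beta_n\ne0$ for $n\ge1$, \eqref{eq:jacobi} shows that these functions span all even trigonometric polynomials. The operator $I-e^{-2\pi}Q_{2\pi}$ is invertible on the even continuous functions, because $Q_{2\pi}$ is a contraction. Hence $\eta=0$, and so $v=0$.

Since $\hat k(n)\ne0$ for $n\neq0$ and $\mu_1(\ones)=0$, \eqref{eq:v} gives $\mu_1=0$. Then $\mu_2=\eta=0$, and $\mu=0$.

\newP{Step 4 (Proof of (ii))} Let $\rho=1$ and $0<T<T'\le2\pi$. Consider the real smooth $2\pi$-periodic functions $v$ that have mean zero, are supported in $(T,T')+2\pi\bZ$, and satisfy $|\hat v(n)|\le Ce^{-c|n|^{3/4}}$ for some $C,c>0$. They form an infinite-dimensional space: use derivatives of translates of the functions in \eqref{eq:bump}.

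For such a $v$, define
\[
\mu_1:=\Big(\sum_{n\ne0}\frac{\hat v(n)}{\hat k(n)}\,e_{-n}\Big)\frac{\ud\theta}{2\pi},\qquad\mu_2(\varphi):=\mu_1(K\varphi),
\]
and put no mass at $\pm1$. The series is real, and it converges absolutely by \eqref{eq:gain}. We have $\eta=0$ and $\mu_1(\ones)=\mu_2(\ones)=0$. By \eqref{eq:split} and \eqref{eq:v},
\[
\nu_t(\ones)=0,\qquad\nu_t(\cos)=e^{-t}v(t)\qquad(t\ge0).
\]
By \eqref{eq:null}, $\mu\in\clN_T$, and $\mu\notin\clN_{T'}$ unless $v=0$.

Thus the model is not observable for $T<2\pi$. The map $v\mapsto\mu$ is linear, so $\clO_T$ has infinite codimension in $\clO_{T'}$. Since $\overline\clC\subset\clO_T$ and $T'$ may be arbitrarily small, (ii) follows from this and Step~3.

\newP{Step 5 (Proof of (i))} The formulas \eqref{eq:gen}, applied to four arbitrary smooth functions on $\bT$, define a model on $\bT\times\{1,2,-,+\}$ of the form \eqref{eq:class}. For $\rho<1$, mode $2$ is elliptic and the other modes have $a_i=0$. So Theorem~\ref{thm:valid}, whose proof is independent of this one, applies to the enlarged model.

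The space $C(\bS)$ embeds isometrically as the functions with $g_2$ even and $g_\pm$ constant. The embedding preserves $\ones$ and commutes with $\clA$, $P_t$ and multiplication by $h$. It therefore identifies the spaces $\overline\clC$ and $\clO_T$ of the two models. By Step~3, $\overline\clC=\clO_T=\clO_{2\pi}=C(\bS)$ for every $T>0$. \qed

\subsection{Proof of Proposition~\ref{prop:engel}}\label{ap:engel}

Functions on $M$ are identified with $\Gamma$-invariant functions on $\bR\times\bT^3$. The measure $\ud y$ on $\bT^3$ is normalized to have mass one.

\newP{Step 1 (Eigenmeasures)} For integers $N\ge1$ and $1\le j\le\ell:=\lceil N^{1/4}\rceil$, define
\[
a:=\lfloor N/\ell^2\rfloor+j,\qquad V(w):=N-a(w-\ell)^2=:\xi_0+\xi_1w+\xi_2w^2 .
\]
Then $1\le a\le2\ell^2$, $\xi\in\bZ^3$ and $\max_i|\xi_i|\le4\ell^3$. Put
\[
\kappa:=e^{i\pi/4}\sqrt a,\qquad\lambda_{N,j}:=iN-\kappa,\qquad\phi(w):=e^{-\kappa(w-\ell)^2/2}.
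\]
Since $\kappa^2=ia$, we have $\phi''+iV\phi=\lambda_{N,j}\phi$. Define a complex measure on $M$ by
\[
\psi_{N,j}(g):=\int_{\bR\times\bT^3}g(w,y)\,\phi(w)\,e^{-i\xi\cdot y}\ud w\ud y .
\]
Its total variation is at most $\int|\phi|\le C$, and $\psi_{N,j}(\ones)=0$ because $\xi\ne0$.

If $g$ is smooth on $M$, then $g$, $\partial_wg$, $\partial_w^2g$ and $\clG g$ are bounded. Integration by parts gives $\psi_{N,j}(\clG g)=\lambda_{N,j}\psi_{N,j}(g)$. Since $P_t^M$ preserves smoothness,
\begin{equation}\label{eq:eigen}
\psi_{N,j}(P_t^Mg)=e^{\lambda_{N,j}t}\,\psi_{N,j}(g).
\end{equation}

\newP{Step 2 (The function $f$)} Let $F_{N,j}(w,y):=e^{-\ell^3(1+w^2)}e^{i\xi\cdot y}$, and define
\[
f:=c_0\sum_{N,j}\ \sum_{k\in\bZ}\big(F_{N,j}+\overline{F_{N,j}}\big)\circ\Gamma^k .
\]
The $y$-frequency of $F_{N,j}\circ\Gamma^k$ is the coefficient vector of the polynomial $V(w+k)$. Its size is at most $C\ell^3(1+k^2)$.

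Consider complex $(w,y)$ with $|\re w|<1$ and all imaginary parts smaller than $\delta$ in modulus. There $1+\re\big((w+k)^2\big)\ge(1+k^2)/3-\delta^2$. For a small absolute constant $\delta$, the holomorphic extensions of $F_{N,j}\circ\Gamma^k$ and $\overline{F_{N,j}}\circ\Gamma^k$ are therefore bounded by $e^{-\ell^3(1+k^2)/4}$. These bounds are summable over $N$, $j$ and $k$. So $f$ is $\Gamma$-invariant and real-analytic. Choose $c_0>0$ so that $|f|\le1$.

The polynomial $V(w+k)$ determines $N$ (its maximum) and $a$, and hence $j$ and $k$. The conjugate terms correspond to polynomials with positive leading coefficient. So exactly one term of $f$ has frequency $\xi$, and
\[
\psi_{N,j}(f)=c_0e^{-\ell^3}\int e^{-\ell^3w^2}\phi(w)\ud w
=c_0e^{-\ell^3}\sqrt{\frac{\pi}{\ell^3+\kappa/2}}\;\exp\Big(-\frac{\ell^3}{\ell^3+\kappa/2}\cdot\frac{\kappa\ell^2}{2}\Big).
\]
Since $\re\kappa>0$ and $|\kappa|\le\sqrt2\,\ell$, it follows that
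\begin{equation}\label{eq:pair}
|\psi_{N,j}(f)|\ge\exp(-CN^{3/4}).
\end{equation}

\newP{Step 3 (A canonical product)} This step and the next follow the classical method for gap theorems; cf.~\citet{Le}. Fix an integer $D\ge1$. Constants may now depend on $D$. Choose $N_0$ so that $\ell\ge D$ and $\im\lambda_{N,j}\ge1$ for $N\ge N_0$. Set $\lambda_{-N,j}:=\overline{\lambda_{N,j}}$ and
\[
\Lambda:=\{\lambda_{N,j}:|N|\ge N_0,\ 1\le j\le D\}.
\]
These points satisfy $\re\lambda_{N,j}<0$ and $|\lambda_{N,j}-iN|\le3|N|^{1/4}$. Points $\lambda,\lambda'$ with different indices satisfy
\begin{equation}\label{eq:sep}
|\lambda-\lambda'|\ge c/|\lambda| .
\end{equation}
Indeed, if their values of $a$ differ, their real parts differ by at least $c/\sqrt a$, and $|\lambda|\ge\sqrt{a/2}$. Otherwise their imaginary parts differ by at least one.

Define
\[
E(z):=\prod_{j=1}^D\prod_{N\ge N_0}\Big(1-\frac z{\lambda_{N,j}}\Big)\Big(1-\frac z{\lambda_{-N,j}}\Big).
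\]
Because $1/\lambda_{N,j}+1/\lambda_{-N,j}=O(N^{-7/4})$, this is an entire function. Its zeros are the points of $\Lambda$, and they are simple. We claim that, for large $R=|z|$,
\begin{equation}\label{eq:E}
|E(z)|\ge\min\{1,\operatorname{dist}(z,\Lambda)\}\,\exp\big(\pi D|\re z|-CR^{3/4}\big).
\end{equation}

Let $z_*=z+1$ if $\re z\ge0$, and $z_*=z-1$ otherwise. By the product formula for $\sinh$,
\[
\Big|\prod_{N\ge N_0}\big(1+z_*^2/N^2\big)\Big|\ge cR^{-2N_0}e^{\pi|\re z|}.
\]
We compare $E(z)$ with the $D$th power of this product, factor by factor.

For $N>2R$, the paired factor of $E$ differs from $1+z_*^2/N^2$ by $O(RN^{-7/4})$, and $|1+z_*^2/N^2|\ge1/2$. The product of these ratios has modulus at least $\exp(-CR^{1/4})$.

For $N_0\le|N|\le2R$, write
\[
\frac{|1-z/\lambda_{N,j}|}{|1-z_*/(iN)|}=\frac{|N|}{|\lambda_{N,j}|}\cdot\frac{|\lambda_{N,j}-z|}{|iN-z_*|}.
\]
The first quotient is $1+O(|N|^{-3/4})$, so the product of the first quotients is at least $\exp(-CR^{1/4})$. For the second quotient there are two cases.
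\begin{itemize}
\item If $|iN-z_*|\ge R^{1/2}$, it equals $1+O(R^{-1/4})$. There are $O(R)$ such indices, and their product is at least $\exp(-CR^{3/4})$.
\item For the remaining $O(R^{1/2})$ indices, it is at least $R^{-1/2}|\lambda_{N,j}-z|$. By \eqref{eq:sep}, $|\lambda_{N,j}-z|\ge c/R$ for all but at most one of them. Their product is at least $\min\{1,\operatorname{dist}(z,\Lambda)\}\exp(-CR^{1/2}\log R)$.
\end{itemize}
This proves \eqref{eq:E}. Letting $z\to\lambda$ gives $|E'(\lambda)|\ge\exp(\pi D|\re\lambda|-C|\lambda|^{3/4})$ for large $\lambda\in\Lambda$.

\newP{Step 4 (An exponential sum with a gap)} Let $\Phi(z)=\int\chi(s)e^{zs}\ud s$, with $\chi$ as in \eqref{eq:bump} and $\alpha=7/8$. Take $\varepsilon\le1$ so small that $\Phi(\lambda_{N_0,1})\ne0$. For $\lambda\in\Lambda$, put $b_\lambda:=\Phi(\lambda)/E'(\lambda)$. These coefficients are not all zero, and
\begin{equation}\label{eq:b}
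b_{\bar\lambda}=\overline{b_\lambda},\qquad|b_\lambda|\le C\exp(-c|\lambda|^{7/8}).
\end{equation}

The set $\Lambda$ has $O(R)$ points of modulus at most $R$. So there are arbitrarily large circles $|z|=R$ at distance at least $c$ from $\Lambda$. On these circles, \eqref{eq:bump} and \eqref{eq:E} give
\[
\big|e^{tz}\Phi(z)/E(z)\big|\le C\exp\big(CR^{3/4}-cR^{7/8}\big),\qquad0\le t\le\pi D-1 .
\]
By the residue theorem,
\[
u(t):=\sum_{\lambda\in\Lambda}b_\lambda e^{\lambda t}=0,\qquad0\le t\le\pi D-1 .
\]
The function $u$ is bounded and continuous on $[0,\infty)$. It is not identically zero, because its Laplace transform $\sum b_\lambda/(s-\lambda)$ extends to a meromorphic function on $\mathbb C$ with at least one pole.

\newP{Step 5 (The measure)} By \eqref{eq:pair} and \eqref{eq:b}, the series
\[
\mu_D:=2\re\sum_{N\ge N_0}\sum_{j=1}^D\frac{b_{\lambda_{N,j}}}{\psi_{N,j}(f)}\,\psi_{N,j}
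\]
converges in total variation. It satisfies $\mu_D(\ones)=0$, and $\mu_D(P_t^Mf)=u(t)$ by \eqref{eq:eigen}. Let $[0,T_D]$ be the largest initial interval on which $u$ vanishes. Then $\pi D-1\le T_D<\infty$.

Given $T$, choose $D$ with $\pi D-1\ge T$, and take $\mu:=\mu_DP^M_{T_D-T}$. Then $\mu(\ones)=0$ and $\mu(P_t^Mf)=u(t+T_D-T)$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:ito}}\label{ap:ito}

\newP{Step 1 (A linear representation)} Under an auxiliary measure, let $\zeta$ be a real Wiener process, started at $\zeta_0$ and independent of $\Xi$. Solve
\[
\ud r^0=-r^0\ud t,\qquad\ud r^\pm=\tfrac12\big(1\pm f(\Xi)\big)r^0\ud t\pm r^\pm\ud\zeta ,
\]
with initial values $r^0_0=1-q_0$ and $r_0^\pm=(q_0\pm p_0)/2$. For $(p_0,q_0)\in\Delta$, the three processes are nonnegative and their sum $r$ is positive. Hence
\[
p:=(r^+-r^-)/r,\qquad q:=(r^++r^-)/r
\]
define a process in $\Delta$. It\^o's formula gives $\ud r=p\,r\ud\zeta$, with $r_0=1$. It also shows that $(p,q)$ satisfies \eqref{eq:sde} with $\ud B=\ud\zeta-p\ud t$.

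Since $|p|\le1$, Girsanov's theorem applies. Under the measure with density $r_t$, the law of $\Xi$ is unchanged and $B$ is an independent Wiener process on $[0,t]$. The coefficients of \eqref{eq:sde} are locally Lipschitz, so this is its unique solution in law. Thus $\bS$ is invariant, and $X$ is a Feller process on $\bS$.

\newP{Step 2 (The law of $\zeta$)} For $p_0=q_0=\zeta_0=0$, variation of constants gives
\[
r_t=e^{-t}+\int_0^te^{-(t+s)/2}\big[\cosh(\zeta_t-\zeta_s)+f(\Xi_s)\sinh(\zeta_t-\zeta_s)\big]\ud s .
\]
Fix $T>0$ and take $\mu$ from Proposition~\ref{prop:engel}. Put $u(s)=\mu(P_s^Mf)$ and $\bar\mu=\mu\otimes\delta_{(0,0,0)}$. Integrate out $\Xi$ and use $\mu(\ones)=0$. Under $\bar\mu$, the signed law of $\zeta$ on $[0,t]$ then has density
\begin{equation}\label{eq:density}
\int_0^te^{-(t+s)/2}\,u(s)\sinh(\zeta_t-\zeta_s)\ud s
\end{equation}
with respect to Wiener measure. This vanishes for $t=T$. Since $Z$ is a function of $\zeta$ and the independent noise $W$, we get $\bar\mu\in\clN_T$.

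\newP{Step 3 (Longer horizons)} Under Wiener measure, the mean of $\sin\zeta_t\,\sinh(\zeta_t-\zeta_s)$ is $e^{-s/2}\sin(t-s)$. By \eqref{eq:density},
\[
e^{t/2}\,\bar\mu(P_th)=\int_0^te^{-s}u(s)\sin(t-s)\ud s .
\]
If $\bar\mu\in\clN_{T'}$, the left side vanishes on $[0,T']$. Applying $\partial_t^2+1$ gives $u=0$ on $[0,T']$, and so $T'\le T$.

By Proposition~\ref{prop:prelim}, $\clO_T\subsetneq\clO_{T'}$ for all $T'>T$. As $T$ was arbitrary, also $\overline\clC\subset\clO_{T/2}\subsetneq\clO_T$. The two priors are the normalized positive and negative parts of $\bar\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}\label{ap:valid}

It suffices to find $\delta>0$ such that $P_tg\in\overline\clC$ for all $g\in\clC$ and $0<t<\delta$. Then $\overline\clC$ is invariant under every $P_t$ and under multiplication by $h$. It therefore contains the functions \eqref{eq:words}, and Proposition~\ref{prop:prelim} gives the result.

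\newP{Step 1 (Weighted norms)} Let $S$ be the Fourier multiplier $1+|k|$, $k\in\bZ^d$, acting in each mode. Write $\|\cdot\|$ for the $L^2$ norm, and $\|g\|_\sigma:=\|e^{\sigma S}g\|$. Choose $\sigma_0\in(0,1]$ such that every scalar coefficient $m$ of $\clA$, and every $m=h_i$, satisfies $\sum_k|\hat m(k)|e^{3\sigma_0|k|}<\infty$.

By Young's inequality, multiplication by $m$ is bounded for $\|\cdot\|_\sigma$, uniformly in $0\le\sigma\le3\sigma_0$. Hence $\|\clA g\|_{\sigma'}\le C(\sigma-\sigma')^{-2}\|g\|_\sigma$ for $0\le\sigma'<\sigma\le3\sigma_0$. In particular, $\|g\|_{2\sigma_0}<\infty$ for every $g\in\clC$.

Let $\Pi_N$ project onto the frequencies $|k|\le N$, and put $\clA_N=\Pi_N\clA\Pi_N$. Applying the last estimate $n$ times, with steps $\sigma_0/n$, gives
\begin{equation}\label{eq:powers}
\|\clA_N^ng\|_{\sigma_0}\le(Cn^2)^n\|g\|_{2\sigma_0},
\end{equation}
uniformly in $N$.

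\newP{Step 2 (An energy estimate in complex time)} Let $0\le\sigma\le\sigma_0$. The Fourier matrix of $e^{\sigma S}me^{-\sigma S}-m$ is bounded entrywise by $\sigma|k-l|\,e^{\sigma|k-l|}\,|\hat m(k-l)|$. This operator therefore has norm at most $C\sigma$, and it is zero if $m$ is constant.

After conjugation by $e^{\sigma S}$, the terms of $\clA$ of order at most one have a quadratic form bounded in modulus by $C_2\|S^{1/2}v\|^2$. This follows from Young's inequality and
\[
1+|l|\le\big((1+|l|)(1+|k|)(1+|k-l|)\big)^{1/2}.
\]
Let $I_e$ be the set of modes with nonconstant $a_i$, and let $\varepsilon>0$ be a common ellipticity constant for them. For $|\omega|<\pi/2$ and every complex trigonometric polynomial $v$, we obtain
\begin{equation}\label{eq:form}
\re\big(e^{i\omega}\langle e^{\sigma S}\clA e^{-\sigma S}v,v\rangle\big)\le(C_1\sigma-\varepsilon\cos\omega)\sum_{i\in I_e}\|\nabla v_i\|^2+C_2\|S^{1/2}v\|^2 ,
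\end{equation}
with fixed constants $C_1,C_2>0$.

Choose $\delta>0$ with $2C_2\delta\le\sigma_0$ and $2C_1C_2\delta\le\varepsilon$. Consider the disc
\[
\Omega:=\{t\in\mathbb C\setminus\{0\}:\re(1/t)>1/\delta\}.
\]
A point $t=|t|e^{i\omega}\in\Omega$ satisfies $\cos\omega>|t|/\delta$. For $g_0$ in the range of $\Pi_N$ and $0\le r\le|t|$, put
\[
\sigma(r):=C_2(2|t|-r),\qquad v(r):=e^{\sigma(r)S}\exp(re^{i\omega}\clA_N)\,g_0 .
\]
Then $\sigma(r)\le\sigma_0$ and $C_1\sigma(r)\le\varepsilon\cos\omega$. The derivative of the weight contributes $-C_2\|S^{1/2}v\|^2$ to $\frac12\frac{\mathrm d}{\mathrm dr}\|v\|^2$. By \eqref{eq:form}, $\|v(r)\|$ is nonincreasing. Thus
\begin{equation}\label{eq:energy}
\|e^{st\clA_N}g_0\|_{C_2|t|}\le\|g_0\|_{\sigma_0},\qquad t\in\Omega,\quad0\le s\le1 .
\end{equation}

\newP{Step 3 (Passing to the limit)} Fix $g\in\clC$. Taylor's formula with integral remainder, together with \eqref{eq:powers} and \eqref{eq:energy}, gives
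\[
\Big\|e^{t\clA_N}\Pi_Ng-\sum_{j<n}\frac{t^j}{j!}\clA_N^j\Pi_Ng\Big\|_{C_2|t|}\le(C_3n|t|)^n\|g\|_{2\sigma_0}
\]
for $t\in\Omega$ and $n\ge0$, with the convention $0^0=1$. By the case $n=0$ and Montel's theorem, a subsequence of $e^{t\clA_N}\Pi_Ng$ converges in $C^\infty(\bS)$, locally uniformly on $\Omega$. The limit $G(t)$ is holomorphic and solves $G'=\clA G$.

We have $\clA_N^j\Pi_Ng\to\clA^jg$ in $C^\infty(\bS)$. Also, $\|\cdot\|_\infty\le C\sigma^{-d/2}\|\cdot\|_\sigma$ for $0<\sigma\le1$, by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:taylor}
\Big\|G(t)-\sum_{j<n}\frac{t^j}{j!}\clA^jg\Big\|_\infty\le C|t|^{-d/2}(C_3n|t|)^n\|g\|_{2\sigma_0}.
\end{equation}
Taking $n>d/2$ shows that $G(s)\to g$ uniformly as $s\downarrow0$. Dynkin's formula gives $G(t)=P_{t-s}G(s)$ for real $0<s<t<\delta$. Therefore $G(t)=P_tg$ on $(0,\delta)$.

\newP{Step 4 (Uniqueness)} Let $\mu$ annihilate $\clC$. It then annihilates the sum in \eqref{eq:taylor}. Choosing $n=\lfloor1/(eC_3|t|)\rfloor$ gives $|\mu(G(t))|\le Ce^{-c/|t|}$ on $\Omega$.

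So $F(z):=\mu(G(1/z))$ is holomorphic on the half-plane $\re z>1/\delta$ and satisfies $|F(z)|\le Ce^{-c|z|}$. A nonzero bounded holomorphic function on a right half-plane has
\[
\int_\bR\frac{\log|F(x+iy)|}{1+y^2}\ud y>-\infty
\]
on each interior vertical line. Hence $F=0$, and $\mu(P_tg)=0$ for $0<t<\delta$. By the Hahn--Banach theorem, $P_tg\in\overline\clC$. The number $\delta$ does not depend on $g$, which completes the proof. \qed

\end{document}
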